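# Survivorship Bias in Weighted Off-Policy Policy Evaluation for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine what the weighted doubly robust (WDR) estimator (Thomas & Brunskill, 2016) estimates when it has too few trajectories to be accurate. For ergodic finite MDPs that satisfy a non-lattice condition, we prove that WDR concentrates on an explicit number as the horizon grows, uniformly over all sample sizes. This number describes an agent that mixes the behavior and evaluation policies, risks being killed wherever they disagree, and is conditioned on surviving. It need not be the value of any policy. Even when actions have no effect, WDR can visit any prescribed sequence of values as data accumulates. The bootstrap confidence interval and the MAGIC estimator concentrate on the same number, even if the model-based estimate is exactly right. A statistic of the importance weights detects the failure and gives its worst-case size up to constants.

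## 1. Introduction

An estimate of a new policy's performance is often used to decide whether that policy is safe to deploy. When episodes are long, the available data is rarely enough for importance sampling to converge, and practitioners turn to weighted estimators, which accept bias in exchange for stability. They then need to know what kind of bias they have accepted.

When Thomas & Brunskill (2016, Section 5) introduced the *weighted doubly robust* (WDR) estimator, they gave a reassuring account: its expected value starts at the performance of the behavior policy and moves toward that of the evaluation policy as trajectories are added. In this paper we ask which path it takes. That is, *what does WDR estimate in between?*

Our first contribution is an exact answer for long horizons. We prove a law of large numbers for WDR that holds for all sample sizes at once, and we call its limit the *survivor value* (SV). To leading order, the mean squared error of WDR is entirely bias, even when a handful of trajectories carry most of the weight at each step.

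Our second contribution is to show that this bias can follow any pattern. Normalizing the weights distorts the distribution of states as well as actions, because a trajectory loses weight in states where the policies disagree. In a two-state MDP where all policies have the same value, this can drive WDR back and forth across almost the whole range of returns.

Our third contribution concerns detection. The bootstrap confidence interval shrinks around SV. Consequently the MAGIC estimator, which is meant to use the model when the model is better, also converges to SV. In contrast, the discounted sum of inverse effective sample sizes measures the worst-case bias up to constant factors.

## 2. Notation

We mostly follow the notation of Thomas & Brunskill (2016). A *Markov decision process* (MDP) has finite state, action, and reward sets, initial distribution $d_0$, and transition function $P$. We write $X_t:=(S_t,A_t)$. The discount is $\gamma\in(0,1]$, the horizon is $L\le\infty$, and the *effective horizon*
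$$T:=\sum_{t<L}\gamma^t$$
is finite. Thus $T\to\infty$ covers both long finite horizons and discounts near one. Sums over $t$ run over $0\le t<L$, and $v(\pi):=\mathbf E[\sum_t\gamma^tR_t\mid\pi]$. For a measure $\mu$ and a function $f$, let $\mu(f):=\sum_x\mu(x)f(x)$.

The historical data, $D$, consists of $n$ independent trajectories from a *behavior policy*, $\pi_b$. The *evaluation policy* is $\pi_e$. Both are stationary, and expectations are under $\pi_b$ unless indicated. Superscripts index trajectories. The importance weights and their normalized versions are
$$\rho_t:=\prod_{k=0}^t\frac{\pi_e(A_k|S_k)}{\pi_b(A_k|S_k)},\qquad w_t^i:=\frac{\rho_t^i}{\sum_j\rho_t^j},$$
where $0/0:=0$.

An *approximate model*, fixed independently of $D$, provides bounded estimates $\hat q_t(s,a)$ and $\hat v_t(s):=\sum_a\pi_e(a|s)\hat q_t(s,a)$, with $\hat v_L=0$ if $L<\infty$. Its temporal difference error and Bellman error are
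$$\delta_t:=R_t-\hat q_t(X_t)+\gamma\hat v_{t+1}(S_{t+1}),\qquad \bar\delta_t(x):=\mathbf E[\delta_t\mid X_t=x].$$
The model-based estimator and WDR are
$$\mathrm{AM}(D):=\frac1n\sum_{i=1}^n\hat v_0(S_0^i),\qquad \mathrm{WDR}(D):=\mathrm{AM}(D)+\sum_t\gamma^t\sum_{i=1}^nw_t^i\delta_t^i .$$
Taking $\hat q=0$ gives *consistent weighted per-decision importance sampling*, so our results about WDR cover that estimator too.

## 3. The Bias Path Problem

We seek a deterministic function of $n$ that predicts $\mathrm{WDR}(D)$ to within $o(T)$ for every $n$. This is the natural accuracy because returns are of order $T$.

Earlier work mostly addresses when importance sampling succeeds. Thomas & Brunskill (2016) prove that WDR, a weighted version of the doubly robust estimator (Jiang & Li, 2016), is consistent as $n\to\infty$. Liu et al. (2018; 2020) show that variances, and large-$n$ asymptotic variances, of importance sampling estimators can grow exponentially with the horizon. Chatterjee & Diaconis (2018) locate the required sample size at the exponential of a Kullback–Leibler divergence. Below that threshold they exhibit a test function on which weighted importance sampling fails. Kurennoy et al. (2026) find the limiting total variation error of importance resampling at the threshold. These results do not say what an estimator returns for a given reward function below it.

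The closest empirical work is that of Gottesman et al. (2018). On sepsis data, a weighted estimator rated a policy of never treating patients highly, because the only trajectories with nonzero weight came from low-risk patients. Our formula describes selection effects of this kind, and shows that they persist when every weight is positive and there is no confounding.

The closest mathematical work concerns the *random energy model* (Derrida, 1981; Ruelle, 1987; Ben Arous et al., 2005; Concetti & Franchini, 2026). There, a sum of too few independent exponentials "freezes" onto its largest terms. It is also known that the increments of the leading particles in such systems are exponentially tilted (Bolthausen & Sznitman, 1998; Ruzmaikina & Aizenman, 2005). We borrow this picture. Applying it to WDR requires the law of the *last* step of the dominant Markov trajectories, which large deviation estimates cannot see. It also requires control of the dependence between time steps, uniformly in $n$.

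## 4. Survivor Value (SV)

We first introduce our assumptions. Assumption 1 is standard and allows $\pi_e$ to be deterministic. Assumption 2 says that the process forgets where it started.

**Assumption 1** (Absolute continuity). *If $\pi_e(a|s)>0$ then $\pi_b(a|s)>0$.*

**Assumption 2** (Ergodicity). *Under $\pi_e$, the states form an irreducible aperiodic Markov chain.*

When $\pi_e(a|s)>0$, let $\ell(s,a):=\log(\pi_e(a|s)/\pi_b(a|s))$. A *cycle* is a sequence of transitions that is possible under $\pi_e$ and ends in the state where it began. Its *total* is the sum of $\ell$ along it. Assumption 3 prevents the log-weights from lying on a lattice. It holds for almost every pair of policies if, for example, in each of two states there are two actions that can lead to a common next state.

**Assumption 3** (Non-lattice). *There are three cycles of equal length with distinct totals $x,y,z$ such that $(x-z)/(y-z)$ is irrational.*

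Assumption 4 fixes the scale. It does not require the model to be accurate.

**Assumption 4** (Boundedness). *For all $t$, $|R_t|\le B$ and $|\delta_t|\le B$ surely.*

For $\beta\in[0,1]$, with sums restricted to actions in the support of $\pi_e$, let
$$\chi_\beta(s):=\sum_a\pi_b(a|s)e^{\beta\ell(s,a)},\qquad M_\beta(s,s'):=\sum_a\pi_b(a|s)e^{\beta\ell(s,a)}P(s'|s,a).$$
Let $\lambda(\beta)$ be the Perron eigenvalue of $M_\beta$ and $\nu_\beta$ its left eigenvector, normalized to sum to one. The *survivor distribution* is
$$\eta_\beta(s,a):=\nu_\beta(s)\,\pi_b(a|s)\,e^{\beta\ell(s,a)}/\lambda(\beta).$$

To interpret it, notice that $\chi_\beta(s)\le1$ by Hölder's inequality. For $0<\beta<1$, equality holds only if the policies agree in $s$. Consider an agent that selects actions with probability proportional to $\pi_b^{1-\beta}\pi_e^\beta$, and survives each visit to $s$ with probability $\chi_\beta(s)$. Then $\eta_\beta$ is the limiting law of its current state and action given that it is still alive, that is, a quasi-stationary distribution (Darroch & Seneta, 1965). In particular, $\eta_1$ is the stationary distribution of $\pi_e$. If the policies have the same support, then $\eta_0$ is that of $\pi_b$.

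The sample size determines which $\beta$ applies at each step. Let
$$\Lambda:=\log\lambda,\qquad K(\beta):=\beta\Lambda'(\beta)-\Lambda(\beta).$$
The function $K$ is strictly increasing on $[0,1]$ (Lemma 1). Its largest value, $K(1)=\eta_1(\ell)$, is the Kullback–Leibler divergence per step between the policies. Its smallest value, $K(0)\ge0$, is zero exactly when they have the same support. We divide time steps into three classes:

- *Warm*, if $\log n\ge tK(1)$. Let $\beta_t:=1$ and $\mu_t:=\eta_1$.
- *Frozen*, if $tK(0)\le\log n<tK(1)$. Let $\beta_t$ solve $tK(\beta_t)=\log n$, and let $\mu_t:=\eta_{\beta_t}$.
- *Extinct*, if $\log n<tK(0)$. Let $\beta_t:=0$ and $\mu_t:=0$.

We define the survivor value as
$$\mathrm{SV}_n:=v(\pi_e)+\sum_t\gamma^t\left(\mu_t(\bar\delta_t)-\eta_1(\bar\delta_t)\right).\tag{1}$$

**Theorem 1** (WDR – law of large numbers at every sample size). *If Assumptions 1–3 hold, then there is a function $\epsilon(T)$, depending only on $d_0,P,\pi_b,\pi_e$ and tending to zero as $T\to\infty$, such that whenever Assumption 4 holds,*
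$$\sup_{n\ge1}\ \mathbf E\left[(\mathrm{WDR}(D)-\mathrm{SV}_n)^2\right]\le\epsilon(T)\,B^2T^2 .$$
**Proof** *See Appendix C.*

It follows that the mean squared error of WDR is $(\mathrm{SV}_n-v(\pi_e))^2+o(B^2T^2)$, uniformly in $n$. At a frozen step the estimate rests on a few trajectories and is noisy, but this noise averages out over time. If the model has no Bellman error, then $\mathrm{SV}_n=v(\pi_e)$ for all $n$. Otherwise WDR averages the model's errors under the wrong distributions.

## 5. Analytical Studies (WDR)

Consider a domain that we call *NoControl*. It has states $0$ and $1$, the initial state is uniform, and the reward equals the state. The state switches with probability $0.1$ at each step, whichever action is taken. Every policy therefore earns $0.5$ per step. The two policies agree in state $1$, while in state $0$ we take $\pi_b=(0.9,0.1)$ and $\pi_e=(0.2,0.8)$. Assumptions 1–3 hold.

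Here $\chi_{1/2}(0)=1/\sqrt2$ and $\chi_{1/2}(1)=1$. A two-by-two eigenvector calculation shows that $\eta_{1/2}$ gives state $1$ probability $0.80$, and that $K(1/2)\approx0.076$. With $n=2000$ and $\hat q=0$, the formula (1) thus credits step $100$ with a reward of about $0.80$. Both ends of the bias path are correct, while in between WDR reports more than any policy can earn.

Theorem 2 shows that the path can do far more than overshoot once.

**Theorem 2** (WDR – arbitrary bias paths). *Let $\bar v\in(0,1)$, $y_1,\dots,y_k\in[0,1]$, and $\varepsilon>0$. There are a two-state MDP with rewards in $\{0,1\}$, policies with full support, a model, and constants $0<\tau_1<\dots<\tau_k$ such that Assumptions 1–4 hold with $B=1$ and:*

1. *Actions affect neither transitions nor rewards, and $v(\pi)=\bar vT$ for every $\pi$.*
2. *$\mathrm{AM}(D)=v(\pi_e)$ surely.*
3. *For each $j$, if $n=\lceil e^{\tau_jT}\rceil$ and $T\to\infty$, then $\Pr(|\mathrm{WDR}(D)/T-y_j|\le\varepsilon)\to1$.*

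**Proof** *See Appendix D.*

For example, WDR can be nearly correct at one sample size, nearly as wrong as possible at a larger one, and nearly correct again at a third, as many times as we like.

## 6. The Bootstrap and MAGIC

MAGIC (Thomas & Brunskill, 2016, Algorithm 1) blends off-policy $j$-step returns, $g^{(j)}(D)$, for $j$ in a finite set $\mathcal J$. We need only the facts that $g^{(-1)}=\mathrm{AM}$ and $g^{(\infty)}=\mathrm{WDR}$, and we take $\infty\in\mathcal J$. The algorithm has three steps.

First, it computes WDR on bootstrap resamples of $D$. It lets $[l,u]$ be the smallest interval that contains $\mathrm{WDR}(D)$ and the 5% and 95% quantiles of these replicates.

Second, it sets $\widehat{\mathbf b}(j)$ to $g^{(j)}(D)$ minus the nearest point of $[l,u]$, and computes a sample covariance matrix $\widehat\Omega$ of the returns. The entry for WDR is
$$\widehat\Omega(\infty,\infty)=\frac n{n-1}\sum_i(g_i-\bar g)^2,\qquad g_i:=\frac{\hat v_0(S_0^i)}n+\sum_t\gamma^tw_t^i\delta_t^i,$$
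where $\bar g$ is the mean of the $g_i$.

Third, it returns $\sum_jx_jg^{(j)}(D)$, where $\mathbf x$ minimizes $\mathbf x^\intercal(\widehat\Omega+\widehat{\mathbf b}\widehat{\mathbf b}^\intercal)\mathbf x$ over the simplex.

Su et al. (2020) noted that MAGIC comes with no oracle inequality. Theorem 3 identifies its limit, for any $\mathcal J$ containing $\infty$ and any number of resamples.

**Theorem 3** (MAGIC – concentration on the survivor value). *Suppose that Assumptions 1–4 hold and that $n,T\to\infty$ at any relative rate. Then $l$, $u$, and $\mathrm{MAGIC}(D)$ all equal $\mathrm{SV}_n+o_P(BT)$, and $\widehat\Omega(\infty,\infty)=o_P(B^2T^2)$.* **Proof** *See Appendix E.*

Applying Theorem 2 with $y_1=1$ and $\bar v$ small gives the following.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there are $\tau>0$ and a two-state problem with returns in $[0,T]$ such that AM has zero error and, for $n=\lceil e^{\tau T}\rceil$, with probability tending to one,*
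$$u-l\le\varepsilon T\qquad\text{and}\qquad\min\{l,\mathrm{MAGIC}(D)\}\ge v(\pi_e)+(1-\varepsilon)T .$$

If $-1\in\mathcal J$, then the ideal blend that MAGIC tries to imitate has zero mean squared error on this problem. MAGIC itself has nearly the largest error that the range of returns allows. Notice that the model here predicts the overall value exactly, although it does not distinguish the two states.

## 7. Effective Sample Size (ESS) Diagnostic

The information that the bootstrap misses is present in the weights. Let $\mathrm{ESS}_t:=1/\sum_i(w_t^i)^2$, with $\mathrm{ESS}_t:=1$ if all weights vanish. Let
$$U(D):=\sum_t\frac{\gamma^t}{\mathrm{ESS}_t},\qquad\Gamma_n:=\sum_t\gamma^t(1-\beta_t).$$
Inspecting the weights is established advice (Gottesman et al., 2018), and Chatterjee & Diaconis (2018) study the largest weight as a test of convergence. In the random energy model, the expected sum of squared weights is known to reveal the temperature. Theorem 4 shows that in our setting a single data set reveals both whether WDR can fail and by how much.

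**Theorem 4** (ESS – two-sided bound on the bias). *If Assumptions 1–3 hold, then $\sup_n\mathbf E[(U(D)-\Gamma_n)^2]=o(T^2)$. Furthermore, there are constants $c,C>0$, depending only on $P,\pi_b,\pi_e$, such that:*

1. *Under Assumption 4, $|\mathrm{SV}_n-v(\pi_e)|\le CB\,\Gamma_n$.*
2. *If the policies have the same support, then there is a reward function bounded by $B$ such that, with $\hat q=0$, $|\mathrm{SV}_n-v(\pi_e)|\ge cB\,\Gamma_n$ for all $n,\gamma,L$.*

**Proof** *See Appendix F.*

So, for policies with the same support, WDR has error $o_P(T)$ for all rewards and models satisfying Assumption 4 if and only if $U(D)=o_P(T)$.

## 8. Conclusion

We have identified the path that WDR follows as data accumulates in ergodic long-horizon problems. It runs through quasi-stationary distributions that favor states where the two policies agree, so a biased estimate need not be a cautious compromise between their values. The bootstrap does not detect this bias and MAGIC inherits it, but the effective sample sizes reveal its worst-case size.

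## References

Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132, 2005.

Bolthausen, E. and Sznitman, A.-S. On Ruelle's probability cascades and an abstract cavity method. *Communications in Mathematical Physics*, 197, 1998.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

Concetti, F. and Franchini, S. REM universality and Poisson-Dirichlet Gibbs weights for linear random energy. arXiv:2606.07757, 2026.

Darroch, J. N. and Seneta, E. On quasi-stationary distributions in absorbing discrete-time finite Markov chains. *Journal of Applied Probability*, 2, 1965.

Derrida, B. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

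Gottesman, O., Johansson, F., Meier, J., et al. Evaluating reinforcement learning algorithms in observational health settings. arXiv:1805.12298, 2018.

Guivarc'h, Y. and Hardy, J. Théorèmes limites pour une classe de chaînes de Markov et applications aux difféomorphismes d'Anosov. *Annales de l'Institut Henri Poincaré B*, 24, 1988.

Horn, R. A. and Johnson, C. R. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

Hu, Y. and Wager, S. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

Jiang, N. and Li, L. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*, 2016.

Kurennoy, A., Yarullin, R., and Reid, F. Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

Kuzborskij, I., Vernade, C., György, A., and Szepesvári, C. Confident off-policy evaluation and selection through self-normalized importance weighting. In *AISTATS*, 2021.

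Liu, Q., Li, L., Tang, Z., and Zhou, D. Breaking the curse of horizon: Infinite-horizon off-policy estimation. In *NeurIPS*, 2018.

Liu, Y., Bacon, P.-L., and Brunskill, E. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. In *ICML*, 2020.

Ruelle, D. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108, 1987.

Ruzmaikina, A. and Aizenman, M. Characterization of invariant measures at the leading edge for competing particle systems. *Annals of Probability*, 33, 2005.

Stone, C. A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*, 36, 1965.

Su, Y., Srinath, P., and Krishnamurthy, A. Adaptive estimator selection for off-policy evaluation. In *ICML*, 2020.

Thomas, P. S. and Brunskill, E. Data-efficient off-policy policy evaluation for reinforcement learning. arXiv:1604.00923, 2016.

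Vaaler, J. D. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12, 1985.

von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

# A. Preliminaries

In this appendix we collect known tools and study a single trajectory. Assumptions 1–3 hold throughout. We regard trajectories as continuing forever, with $L$ only truncating the sums. Positive constants $c,C$ may change from line to line, and never depend on $n,\gamma,L$, the rewards, or the model.

**Property 1** (Wielandt; Horn & Johnson, 2013, Theorem 8.4.5). *Let $M$ be irreducible and nonnegative, and let $|M'|\le M$ entrywise. The spectral radius of $M'$ is at most that of $M$. Equality implies $M'=e^{i\omega}VMV^{-1}$ for a real $\omega$ and a diagonal unitary $V$.*

**Property 2** (Beurling–Selberg; Vaaler, 1985). *For a bounded interval $I$ and $\xi>0$, there are continuous integrable functions $h^-\le\mathbf 1_I\le h^+$ with compactly supported Fourier transforms and $\int(h^+-h^-)\le\xi$.*

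**Property 3** (von Bahr & Esseen, 1965). *For independent mean-zero $V_i$ and $p\in[1,2]$, $\mathbf E|\sum_iV_i|^p\le2\sum_i\mathbf E|V_i|^p$.*

**Property 4** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *If $F$ is a bounded function of independent variables and $F^{-i}$ is a bounded function of all but the $i$th, then $\mathrm{Var}(F)\le\sum_i\mathbf E(F-F^{-i})^2$.*

Define $M_z$ for complex $z$ by the formula for $M_\beta$. Let $Y_t:=\log\rho_t$, and interpret $\rho_t^z$ as zero when $\rho_t=0$, even if $z=0$. With $f_z(s):=\sum_a\pi_b(a|s)e^{z\ell(s,a)}f(s,a)$, the Markov property gives
$$\mathbf E[f(X_t)\rho_t^z]=d_0^\intercal M_z^tf_z.\tag{2}$$
For real $b$, the matrix $M_b$ is primitive. So $\lambda(b)$, $\nu_b$, and the right eigenvector $\phi_b$, normalized by $\nu_b(\phi_b)=1$, are positive and analytic in $b$. In particular $b\mapsto\eta_b$ is Lipschitz on $[0,1]$. Comparing $f_b$ with $\phi_b$ shows that, for every initial distribution,
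$$\mathbf E[\rho_t^b]\le C\lambda(b)^t\qquad(0\le b\le2).\tag{3}$$

**Lemma 1.** *On $[0,2]$, $c\le\Lambda''\le C$. Consequently $cb\le K'(b)\le Cb$ and $cb^2\le K(b)-K(0)\le Cb^2$.*

*Proof.* Consider the probability kernel
$$Q_b(a,s'|s):=\frac{\pi_b(a|s)e^{b\ell(s,a)}P(s'|s,a)\phi_b(s')}{\lambda(b)\phi_b(s)},$$
in which $\pi_b$ still denotes the fixed behavior policy. Its score is
$$\partial_b\log Q_b=\ell(s,a)-\Lambda'(b)+\partial_b\log\phi_b(s')-\partial_b\log\phi_b(s).$$
Differentiate $\sum_{a,s'}Q_b=1$ twice and average over the stationary distribution of $Q_b$. The mean squared score equals the mean of $-\partial_b^2\log Q_b$. This is $\Lambda''(b)$, because the $\phi_b$ terms cancel by stationarity.

If $\Lambda''(b)=0$, then the score vanishes on every possible transition. Every cycle of length $k$ then has total $k\Lambda'(b)$, contradicting Assumption 3. Compactness and $K'(b)=b\Lambda''(b)$ give the claims. □

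Next we establish a local limit theorem. The method is classical (Stone, 1965; Guivarc'h & Hardy, 1988), and we include the proof because we need uniformity in $b$. Let $N_b$ be the centered Gaussian density with variance $\Lambda''(b)$, and let $C_b:=\lambda(b)d_0(\phi_b)>0$.

**Lemma 2.** *For each bounded interval $I$ and $f\ge0$, as $t\to\infty$,*
$$\frac{\sqrt t}{\lambda(b)^t}\,\mathbf E\left[f(X_t)\rho_t^b\,\mathbf 1_I(Y_t-t\Lambda'(b)-y)\right]=|I|\,C_b\,\eta_b(f)\,N_b(y/\sqrt t)+o(1),$$
*uniformly in $b\in[0,1]$ and $y\in\mathbb R$.*

*Proof.* By Property 2 it suffices to replace $\mathbf 1_I$ by a continuous integrable $h$ whose Fourier transform $\hat h$ has compact support, and $|I|$ by $\hat h(0)$. By inversion and (2), the left side becomes
$$\frac{\sqrt t}{2\pi}\int\hat h(\theta)\,e^{-i\theta(t\Lambda'(b)+y)}\,\lambda(b)^{-t}\,d_0^\intercal M_{b+i\theta}^tf_{b+i\theta}\,d\theta .$$

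For $\theta\ne0$, the spectral radius of $M_{b+i\theta}$ is less than $\lambda(b)$. Otherwise Property 1, together with equality in the triangle inequality, gives $e^{i\theta\ell(s,a)}=e^{i\omega}V(s)/V(s')$ on every possible transition. Totals of cycles of equal length then differ by multiples of $2\pi/\theta$, contradicting Assumption 3. By compactness, the region $|\theta|\ge\theta_0$ contributes $O(\sqrt te^{-ct})$ for each fixed $\theta_0>0$.

For small $\theta_0$ and $|\theta|\le\theta_0$, perturbation of the simple leading eigenvalue gives
$$e^{-i\theta t\Lambda'(b)}\lambda(b)^{-t}d_0^\intercal M_{b+i\theta}^tf_{b+i\theta}=e^{-t\theta^2\Lambda''(b)/2+O(t|\theta|^3)}\big(C_b\eta_b(f)+O(|\theta|)\big)+O(e^{-ct}),$$
uniformly in $b$. Substitute $\theta=x/\sqrt t$. By Lemma 1 the main term is dominated by $Ce^{-cx^2}$, so dominated convergence gives the result. The convergence is uniform in $y$, which enters only through a factor of modulus one. □

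A normalized weight is a logistic function of the corresponding log-weight. This motivates the next lemma. Let $\sigma(y):=e^y/(1+e^y)$, with $\sigma(-\infty):=0$.

**Lemma 3.** *Suppose that $t\to\infty$, $b\sqrt t\to\infty$, and $b\le1-c$. Let $W:=\sigma(Y_t-t\Lambda'(b))$. Then, uniformly over $|f|\le1$,*
$$\frac{\mathbf E[Wf(X_t)]}{\mathbf E[W]}=\eta_b(f)+o(1),\qquad\frac{\mathbf E[W^2]}{\mathbf E[W]}=1-b+o(1).$$

*Proof.* By linearity it suffices to treat indicator functions $f$. For $k\in\{1,2\}$ let $h_k(y):=e^{-by}\sigma(y)^k$, so that
$$\mathbf E[W^kf(X_t)]=e^{-bt\Lambda'(b)}\,\mathbf E\left[f(X_t)\rho_t^b\,h_k(Y_t-t\Lambda'(b))\right].$$
Changing variables from $y$ to $\sigma(y)$ gives the beta integrals $\int h_1=\pi/\sin(\pi b)$ and $\int h_2=(1-b)\int h_1$.

Partition $\mathbb R$ into intervals of length $\xi$. Since $|(\log h_k)'|\le2$, the function $h_k$ varies by a factor of at most $e^{2\xi}$ on each. Applying Lemma 2 to each interval and summing gives
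$$\frac{\sqrt t\,e^{bt\Lambda'(b)}}{\lambda(b)^t}\,\mathbf E[W^kf(X_t)]=\int h_k(y)\left(C_b\eta_b(f)N_b(y/\sqrt t)+O(\xi)+o(1)\right)dy,$$
with errors uniform in $y$.

We have $h_k(y)\le\min\{e^{-by},e^{(1-b)y}\}$ and $\int h_k\ge c/b$. Since $b\sqrt t\to\infty$, the region $|y|>\xi\sqrt t$ carries a vanishing fraction of $\int h_k$. Letting $\xi\to0$, the right side is $(C_b\eta_b(f)N_b(0)+o(1))\int h_k$. Taking ratios proves both claims. □

# B. Behavior of the Normalized Weights

In this appendix $n\to\infty$ and $T\to\infty$ at any relative rate. To cover bootstrap resamples, we give the trajectories deterministic multiplicities $m_i\in\{0,1,\dots\}$. We call $m$ *regular* if $\sum_im_i=n$ and $\max_im_i\le\log n$. The original data has $m_i=1$. For regular $m$, let
$$Z_t:=\sum_im_i\rho_t^i,\qquad W_t^i:=\frac{m_i\rho_t^i}{Z_t},\qquad\hat\beta_t:=\sum_{i\ne j}W_t^iW_t^j .$$
For the original data, $\hat\beta_t=1-1/\mathrm{ESS}_t$. Let $\alpha_t:=\gamma^t/T$ for $t<L$, which is a probability distribution on time steps.

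### B.1. Typical Time Steps

Fix $\varepsilon\in(0,1/2)$. We call $t$ *typical* if $\varepsilon T\le t\le T/\varepsilon$ and $(\log n)/t$ lies in neither $[(1-\varepsilon)K(0),(1+\varepsilon)K(0)]$ nor $[(1-\varepsilon)K(1),(1+\varepsilon)K(1)]$.

**Lemma 4.** *The steps that are not typical have $\alpha$-mass $O(\varepsilon)+o(1)$.*

*Proof.* Since $\alpha_t\le1/T$, the steps before $\varepsilon T$ have mass at most $\varepsilon+1/T$. Next, $\sum_tt\alpha_t=\sum_{k\ge1}\sum_{t\ge k}\alpha_t\le\sum_{k<L}\gamma^k=T$, so the steps after $T/\varepsilon$ have mass at most $\varepsilon$.

The other excluded steps are at least $\varepsilon T$, and lie in at most two intervals whose endpoints have ratio $(1+\varepsilon)/(1-\varepsilon)$. Because $\alpha_t$ is nonincreasing, $\alpha_t\le1/(t+1)$. So each interval contributes $O(\varepsilon)+o(1)$. □

Below, $c$ and $C$ may depend on $\varepsilon$. We argue along arbitrary sequences of typical steps and regular multiplicities, so all limits are uniform over both. If $t$ is typical and frozen, then
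$$t(K(\beta_t)-K(0))=\log n-tK(0)\in\left[\tfrac{\varepsilon}{1+\varepsilon}\log n,\ \log n\right].$$
Lemma 1 and the definition of a typical step therefore give
$$c\log n\le t\beta_t^2\le C\log n,\qquad\beta_t\le1-c.\tag{4}$$
Also, for $b\in(0,1]$ we have $Z_t^b\le\sum_im_i(\rho_t^i)^b$, and so by (3),
$$\mathbf E[Z_t^b]\le Cn\lambda(b)^t.\tag{5}$$

### B.2. One Time Step

First we locate the largest weights.

**Lemma 5.** *Let $t$ be typical and frozen, let $\beta=\beta_t$, and fix $\xi>0$. With probability tending to one, $\log Z_t\le t\Lambda'(\beta)+\xi t\beta$, and at least two trajectories with $m_i\ge1$ satisfy $Y_t^i\ge t\Lambda'(\beta)-\xi t\beta$.*

*Proof.* The definition of $\beta_t$ gives $n\lambda(\beta)^t=e^{t\beta\Lambda'(\beta)}$. By (5) and Markov's inequality, the first event fails with probability at most $Ce^{-\xi t\beta^2}$. This tends to zero by (4).

For the second event let $b=(1-\xi')\beta$, with a fixed $\xi'>0$ small enough that $\Lambda'(b)\ge\Lambda'(\beta)-\xi\beta$. Summing Lemma 2 over the unit intervals in $[0,\sqrt t]$ gives
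$$\mathbf E\left[\rho_t^b\,\mathbf 1\{0\le Y_t-t\Lambda'(b)\le\sqrt t\}\right]\ge c\lambda(b)^t.$$
Hence
$$p:=\Pr(Y_t\ge t\Lambda'(b))\ge c\exp\left(-tK(b)-b\sqrt t\right).$$
By Lemma 1 and (4), $tK(b)\le(1-c')\log n$ for some $c'>0$ depending on $\xi'$, while $b\sqrt t=O(\sqrt{\log n})$. At least $n/\log n$ trajectories have $m_i\ge1$. The number of them with $Y_t^i\ge t\Lambda'(b)$ is therefore binomial with mean at least $pn/\log n\to\infty$. □

**Lemma 6.** *For typical $t$, uniformly over $|f|\le1$,*
$$\mathbf E\sum_iW_t^if(X_t^i)=\mu_t(f)+o(1),\qquad\mathbf E\hat\beta_t=\beta_t+o(1).$$
*If $t$ is warm or extinct, then also $\mathbf E\max_iW_t^i\to0$.*

*Proof.* **Case 1: extinct.** By (3) with $b=0$,
$$\Pr(Z_t>0)\le Cne^{-tK(0)}\le Ce^{-\varepsilon tK(0)}\to0.$$
All three claims follow.

**Case 2: warm.** Since $\Lambda(1)=0$ and $\Lambda'(1)=K(1)>0$, we can fix $p\in(1,2]$ with $\Lambda(p)\le(p-1)(1+\varepsilon/2)K(1)$. Since $\log n\ge(1+\varepsilon)tK(1)$, (3) gives
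$$\sum_i\mathbf E\left[(m_i\rho_t^i/n)^p\right]\le C\left(\frac{\log n}n\right)^{p-1}e^{t\Lambda(p)}\to0 .$$
Hence $\max_im_i\rho_t^i/n\to0$ in probability. By Property 3,
$$\frac1n\sum_im_i\rho_t^if(X_t^i)=\mathbf E[f(X_t)\mid\pi_e]+o_P(1)=\eta_1(f)+o_P(1).$$
Taking $f=1$ shows that $Z_t/n\to1$ in probability. The claims follow by bounded convergence.

**Case 3: frozen.** Let $\beta=\beta_t$. For $m_i\ge1$, let
$$\zeta_i:=\log\Big(\sum_{j\ne i}m_j\rho_t^j\Big)-\log m_i .$$
This is independent of trajectory $i$, and $W_t^i=\sigma(Y_t^i-\zeta_i)$ whenever $\zeta_i$ is finite. Let $E_i$ be the event $|\zeta_i-t\Lambda'(\beta)|\le2\xi t\beta$.

By (4), $\log m_i\le\log\log n=o(t\beta)$. So, for large $n$, the event of Lemma 5 implies every $E_i$: removing one trajectory leaves at least one of the two large weights. Therefore
$$\mathbf E\sum_iW_t^i\mathbf 1_{E_i^c}\to0.\tag{6}$$

On $E_i$, Lemma 1 lets us write $\zeta_i=t\Lambda'(b)$ with $|b-\beta|\le C\xi\beta$. For small $\xi$, (4) shows that all such $b$ satisfy the conditions of Lemma 3. Let $G_i$ be either $f(X_t^i)-\eta_\beta(f)$ or $W_t^i-(1-\beta)$. Lemma 3 and the Lipschitz continuity of $\eta_b$ give, on $E_i$,
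$$\left|\mathbf E[W_t^iG_i\mid\zeta_i]\right|\le(C\xi+o(1))\,\mathbf E[W_t^i\mid\zeta_i].$$
Take expectations and sum over $i$. Using $\sum_iW_t^i\le1$, $|G_i|\le2$, and (6), we get $|\mathbf E\sum_iW_t^iG_i|\le C\xi+o(1)$.

Finally, $Z_t>0$ with probability tending to one, and on that event $\sum_iW_t^i=1$ and $\hat\beta_t=1-\sum_i(W_t^i)^2$. Letting $\xi\to0$ completes the proof. □

### B.3. Two Time Steps

Next we show that no trajectory remains influential for a positive fraction of the horizon.

**Lemma 7.** $\ \mathbf E\sum_i\left(\sum_t\alpha_tW_t^i\right)^2\to0$.

*Proof.* Expand the square. Pairs with $|t-t'|<\varepsilon T$ have mass at most $2\varepsilon+1/T$ under $\alpha\times\alpha$. By Lemma 4, and since $\varepsilon$ is arbitrary, it suffices to show that $\mathbf E\sum_iW_t^iW_{t'}^i\to0$ for typical $t,t'$ with $k:=t'-t\ge\varepsilon T$. If either step is warm or extinct, this follows from the last claim of Lemma 6.

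Suppose that both are frozen, and let $b=\beta_{t'}$. On the event $Z_t>0$, whose probability tends to one, draw an index $I$ with probabilities $W_t^i$ using independent randomness. It suffices to show that $W_{t'}^I\to0$ in probability. Let $\Pi$ be the product of the importance ratios of trajectory $I$ at steps $t+1,\dots,t'$, so that
$$W_{t'}^I\le Z_t\,\Pi/Z_{t'}.$$

Fix $\xi>0$. Since $t'b^2\to\infty$, each of the following holds with probability tending to one:
$$\begin{aligned}
\log Z_t&\overset{(a)}\le\frac{\log n+t\Lambda(b)}b+\xi t'b=t'\Lambda'(b)-k\frac{\Lambda(b)}b+\xi t'b,\\
\log\Pi&\overset{(b)}\le k\frac{\Lambda(b/2)}{b/2}+\xi t'b,\\
\log Z_{t'}&\overset{(c)}\ge t'\Lambda'(b)-\xi t'b .
\end{aligned}$$
Here **(a)** comes from (5) and Markov's inequality, and the equality uses $\log n=t'K(b)$. For **(b)**, notice that $I$ is selected without looking beyond step $t$. So (3) gives $\mathbf E[\Pi^{b/2}]\le C\lambda(b/2)^k$, and Markov's inequality applies. Lastly, **(c)** comes from Lemma 5.

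By Lemma 1, $(\Lambda(x)/x)'=K(x)/x^2\ge c$. Combining the three bounds gives $\log W_{t'}^I\le-ckb+3\xi t'b$. Since $k\ge\varepsilon^2t'$, this tends to $-\infty$ when $\xi$ is small enough. □

# C. Proof of Theorem 1

By scaling we may take $B=1$. Let $\mathrm{AM}_m$ and $\mathrm{WDR}_m$ be the estimators computed with multiplicities $m$, and let
$$F_m:=\sum_t\alpha_t\sum_iW_t^i\delta_t^i,\qquad\bar F:=\sum_t\alpha_t\mu_t(\bar\delta_t),\qquad G_m:=\sum_t\alpha_t\hat\beta_t,\qquad\bar G:=\sum_t\alpha_t\beta_t .$$

Under $\pi_e$, the conditional mean of $\hat q_t(X_t)$ given $S_t$ is $\hat v_t(S_t)$. Telescoping therefore gives
$$\hat v_0(s)=\sum_t\gamma^t\,\mathbf E[R_t-\delta_t\mid S_0=s,\pi_e].$$
So $|\hat v_0|\le2T$. By geometric ergodicity, $\hat v_0$ varies by $O(1)$ across states, and hence $v(\pi_e)=\mathrm{AM}_m+\sum_t\gamma^t\eta_1(\bar\delta_t)+O(1)$ surely. Substituting into (1),
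$$\mathrm{WDR}_m-\mathrm{SV}_n=T(F_m-\bar F)+O(1).\tag{7}$$
We will prove that, as $T\to\infty$,
$$\mathbf E(F_m-\bar F)^2\to0\qquad\text{and}\qquad\mathbf E(G_m-\bar G)^2\to0.\tag{8}$$
If (8) failed to hold uniformly for the original data, it would fail along a sequence of problems in which either $n\to\infty$ or $n$ is constant. We treat these cases in turn, allowing the rewards and model to vary along the sequence.

### C.1. Many Trajectories

Here we prove (8) uniformly over regular $m$. The weights $W_t^i$ are determined before $R_t^i$ and $S_{t+1}^i$ are drawn, so $\mathbf E[W_t^i\delta_t^i]=\mathbf E[W_t^i\bar\delta_t(X_t^i)]$. Lemmas 4 and 6, followed by $\varepsilon\to0$, give $\mathbf EF_m-\bar F\to0$ and $\mathbf EG_m-\bar G\to0$.

For the variances we use Property 4, a tool that Kuzborskij et al. (2021) applied to weighted estimators in bandits. Let a superscript $-i$ mean that $m_i$ is set to zero. The weighted average of the $\delta_t^j$ is $W_t^i\delta_t^i$ plus $(1-W_t^i)$ times the weighted average without trajectory $i$. Similarly,
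$$\hat\beta_t=2W_t^i(1-W_t^i)+(1-W_t^i)^2\hat\beta_t^{-i}.$$
Both identities remain true when a denominator vanishes. In each case, deleting trajectory $i$ changes the quantity by at most $2W_t^i$. Hence
$$\max\{\mathrm{Var}(F_m),\mathrm{Var}(G_m)\}\le4\,\mathbf E\sum_i\Big(\sum_t\alpha_tW_t^i\Big)^2,$$
which tends to zero by Lemma 7.

### C.2. A Fixed Number of Trajectories

Here $m_i=1$. Any fixed number of initial steps has vanishing $\alpha$-mass. If $K(0)>0$, then all late steps are extinct and $\Pr(Z_t>0)\le Cne^{-tK(0)}\to0$, which gives (8).

Suppose that $K(0)=0$. Then the policies have the same support, $\beta_t\to0$, and $\mu_t\to\eta_0$. Fix $k\ge1$, and let $I_t$ be the first index that maximizes $Y_{t-k}^i$. By Lemma 2 with $b=0$ and independence, $|Y_{t-k}^i-Y_{t-k}^j|\to\infty$ in probability for $i\ne j$. The last $k$ steps change each log-weight by a bounded amount. So $W_t^{I_t}\to1$ and $\hat\beta_t\to0$ in probability, which proves the claim about $G_m$.

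Let $\mathcal F_t$ be generated by all trajectories through $R_t$ and $S_{t+1}$. The chain under $\pi_b$ is ergodic, so
$$\mathbf E[\delta_t^{I_t}\mid\mathcal F_{t-k}]=\eta_0(\bar\delta_t)+O(e^{-ck}).$$
The differences $\delta_t^{I_t}-\mathbf E[\delta_t^{I_t}\mid\mathcal F_{t-k}]$ are bounded, have mean zero, and are uncorrelated at lags of at least $k$. Their $\alpha$-weighted sum thus has second moment $O(k/T)$. Letting $T\to\infty$ and then $k\to\infty$ proves (8). Together with (7), this proves Theorem 1. □

# D. Proof of Theorem 2

We first select the curve that the survivor distributions should follow, and then construct policies that produce it. Fix $\xi:=\min\{\varepsilon,1\}/10$.

### D.1. The Target Curve

Let
$$\chi_\star(\beta):=\frac13\sum_{a=1}^3(a/2)^\beta,\qquad\Lambda_\star:=\log\chi_\star,\qquad K_\star(\beta):=\beta\Lambda_\star'(\beta)-\Lambda_\star(\beta).$$
Then $K_\star(0)=0<K_\star(1)$. Select $\tau_1<\dots<\tau_k$ so that the intervals $I_j:=[\xi\tau_j,2\tau_j/\xi]$ are disjoint subsets of $(0,K_\star(1))$. Select a continuous $\psi:[0,\infty)\to(0,1)$ that is within $\xi$ of $y_j$ on $I_j$, and that equals $\bar v$ at $0$ and on $[K_\star(1),\infty)$.

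The function
$$\Phi(x):=\frac{x-\bar v}{x(1-x)}=\frac{1-\bar v}{1-x}-\frac{\bar v}x$$
is an increasing homeomorphism from $(0,1)$ to $\mathbb R$. The function $\chi_\star(\beta)\Phi(\psi(K_\star(\beta)))$ is continuous and vanishes at $\beta=0$ and $\beta=1$. Approximate it on $[0,1]$ by Weierstrass' theorem in the variable $e^\beta$, and subtract a small affine function of $e^\beta$ to restore the endpoint values. This gives $h(\beta)=\sum_{r=0}^dh_re^{r\beta}$ with $h(0)=h(1)=0$ and
$$\sup_{\beta\in[0,1]}\left|\Phi^{-1}\big(h(\beta)/\chi_\star(\beta)\big)-\psi(K_\star(\beta))\right|\le\xi.\tag{9}$$

### D.2. The Domain

The states are $0$ and $1$, the reward is $R_t=S_t$, and $d_0(1)=\bar v$. For a small $p>0$, the state moves from $0$ to $1$ with probability $p\bar v$ and from $1$ to $0$ with probability $p(1-\bar v)$, regardless of the action. The model predicts a reward of $\bar v$ at every step. So $\hat v_0=\bar vT$ and $\delta_t=S_t-\bar v$. Since $d_0$ is stationary, the first two claims hold.

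Let $e_r(1):=1+\max\{h_r,0\}$ and $e_r(0):=1+\max\{-h_r,0\}$. Because $h(0)=h(1)=0$, the sums $\Sigma_b:=\sum_re_r(s)$ and $\Sigma_e:=\sum_r\exp(r)e_r(s)$ do not depend on $s$. In state $s$ there are two kinds of actions:

- Three common actions, $a\in\{1,2,3\}$, have probability $(1-p\Sigma_b)/3$ under $\pi_b$ and $(1-p\Sigma_e)a/6$ under $\pi_e$.
- For each $r\in\{0,\dots,d\}$, a rare action has probability $p\,e_r(s)$ under $\pi_b$ and $p\exp(r)e_r(s)$ under $\pi_e$.

For small $p$ these are policies with full support. The self-loops of the common actions have totals that differ by $\log2$ and $\log3$, so Assumption 3 holds. By construction,
$$\chi_\beta(1)-\chi_\beta(0)=p\,h(\beta).$$

### D.3. The Survivor Value

As $p\to0$, both $\chi_\beta(0)$ and $\chi_\beta(1)$ tend to $\chi_\star(\beta)$, uniformly on compact subsets of $\mathbb R$. They are the row sums of $M_\beta$, so $\Lambda\to\Lambda_\star$ in the same sense. By convexity the derivatives also converge, and so $K\to K_\star$ uniformly on $[0,1]$.

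Let $x=x(\beta)$ be the probability of state $1$ under $\eta_\beta$, and let $x':=\nu_\beta(1)$. The definition of $\eta_\beta$ and the eigenvector equation give
$$\lambda x=\chi_\beta(1)x',\qquad\lambda(1-x)=\chi_\beta(0)(1-x'),\qquad x'=x+p(\bar v-x).$$
Eliminating $\lambda$,
$$x-\bar v=\frac{h(\beta)}{\chi_\beta(0)}(1-x)\big(x+p(\bar v-x)\big).$$
Every limit point $(\beta,x)$ as $p\to0$ thus satisfies $x-\bar v=x(1-x)h(\beta)/\chi_\star(\beta)$. This forces $x\in(0,1)$ and $x=\Phi^{-1}(h(\beta)/\chi_\star(\beta))$. By compactness and (9), we can fix $p$ so small that every $I_j$ lies in $(0,K(1))$ and
$$\sup_{\beta\in[0,1]}|x(\beta)-\psi(K(\beta))|\le2\xi .$$

In this domain (1) reads $\mathrm{SV}_n/T=\sum_t\alpha_tx(\beta_t)$. Let $n=\lceil e^{\tau_jT}\rceil$ with $T$ large. For $\xi T\le t\le T/\xi$ we have $K(\beta_t)=(\log n)/t\in I_j$, and so $|x(\beta_t)-y_j|\le3\xi$. As in Lemma 4, the other steps have mass at most $2\xi+1/T$. Hence $|\mathrm{SV}_n/T-y_j|\le5\xi+1/T$, and Theorem 1 gives the third claim. □

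# E. Proof of Theorem 3

We again take $B=1$.

**The confidence interval.** A bootstrap resample has multinomial multiplicities that are independent of $D$. They fail to be regular with probability at most $n/(\lfloor\log n\rfloor+1)!\to0$. Conditioning on them and using (7) and Appendix C.1, each replicate is $\mathrm{SV}_n+o_P(T)$.

So, for fixed $\xi>0$, the expected fraction of replicates farther than $\xi T$ from $\mathrm{SV}_n$ tends to zero. By Markov's inequality, both quantiles are $\mathrm{SV}_n+o_P(T)$. By Theorem 1 the same holds for $\mathrm{WDR}(D)$, and therefore for $l$ and $u$.

**The variance estimate.** For $n\ge2$, since $|\hat v_0|\le2T$,
$$\widehat\Omega(\infty,\infty)\le2\sum_ig_i^2\le\frac{16T^2}n+4T^2\sum_i\Big(\sum_t\alpha_tw_t^i\Big)^2 .$$
This is $o_P(T^2)$ by Lemma 7.

**The blend.** Because $\mathrm{WDR}(D)\in[l,u]$, we have $\widehat{\mathbf b}(\infty)=0$. Compare the minimizer $\mathbf x$ with the vector that puts all of its weight on $j=\infty$. Since $\widehat\Omega$ is positive semidefinite, $(\mathbf x^\intercal\widehat{\mathbf b})^2\le\widehat\Omega(\infty,\infty)$.

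Each $g^{(j)}(D)-\widehat{\mathbf b}(j)$ lies in $[l,u]$, and so does their convex combination, $\mathrm{MAGIC}(D)-\mathbf x^\intercal\widehat{\mathbf b}$. Thus, for every data set,
$$|\mathrm{MAGIC}(D)-\mathrm{WDR}(D)|\le(u-l)+\sqrt{\widehat\Omega(\infty,\infty)} .$$
The right side is $o_P(T)$, which completes the proof. □

# F. Proof of Theorem 4

For the original data, $U(D)=T(1-G_m)$ and $\Gamma_n=T(1-\bar G)$. So the convergence claim is the second half of (8).

For the upper bound, the Lipschitz continuity of $\eta_\beta$ gives $|\mu_t(\bar\delta_t)-\eta_1(\bar\delta_t)|\le CB(1-\beta_t)$ at warm and frozen steps. At extinct steps the left side is at most $B$ and $\beta_t=0$. Summing in (1) gives the bound.

For the lower bound, let $r(s,a):=\ell(s,a)-\sum_{a'}\pi_e(a'|s)\ell(s,a')$. Under $\eta_\beta$, the action in state $s$ has probability proportional to $\pi_b(a|s)e^{\beta\ell(s,a)}$. The conditional mean of $r$ given $s$ is zero at $\beta=1$, and its derivative in $\beta$ is the conditional variance of $\ell$. It is therefore nonpositive in every state.

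By Assumption 3 the policies differ in some state $s^\star$. Since they have the same support, $\ell(s^\star,\cdot)$ is not constant. Both its conditional variance and the $\eta_\beta$-probability of $s^\star$ are then bounded below on $[0,1]$. So $\eta_\beta(r)\le-c(1-\beta)$, while $\eta_1(r)=0$. There are no extinct steps, and substituting the reward $Br/\|r\|_\infty$ and $\hat q=0$ into (1) completes the proof. □

# G. Future Work

Our results are asymptotic in the horizon, and we have neither given a rate for $\epsilon(T)$ nor tested the approximation empirically. We also have not covered absorbing states, lattice log-weights, or multiple behavior policies. In particular, the experimental domains of Thomas & Brunskill (2016) fall outside our assumptions.

The failures that we describe are properties of the estimators. With mixing, weights that use only recent importance ratios can be consistent (Hu & Wager, 2023). It would be useful to know whether $U(D)$ can guide the choice of how many ratios to keep, or can be used to widen MAGIC's confidence interval enough to restore its intended behavior.
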